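# A Counting Proof for Pipelined Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munagala, Babu, Motwani, and Widom used linear-programming duality to show that the greedy algorithm is a 4-approximation for pipelined set cover. We prove this theorem, for arbitrary nonnegative weights and processing costs, by one direct count. We split the payments made by the algorithm into *early* and *late* ones. The early payments total at most twice the optimum, and the late payments total at most half of the algorithm's own cost. The same split gives their $(4+\epsilon)$-approximation by local search, including the rate of convergence. It also extends to every monotone submodular utility, which answers a question of Hellerstein, Lidbetter, and Witter. As a corollary, greedy is a $4^{1/p}$-approximation for the $l_p$-norm objective with uniform costs, for every real $p\ge 1$.

## 1 Motivation

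Suppose a mail server passes each message through several spam tests and discards it at the first test it fails. A test takes a fixed time per message, and different tests may reject largely the same messages. The total work depends on the order of the tests. Finding the best order is the *pipelined set cover* problem of Munagala et al. [9]: messages are elements, and each test is the set of elements it rejects.

The natural rule is to run next the test that rejects the most surviving messages per unit of time. The main theorem of [9] says that this rule is within a factor of 4 of optimal. With uniform costs the problem is min-sum set cover. There the bound is due to Feige, Lovász, and Tetali [4], and is implicit in Bar-Noy et al. [3]. No smaller constant is achievable in polynomial time unless $P=NP$ [4].

The proofs known to us follow three routes.

- **Duality.** Munagala et al. write the worst case of greedy as a linear program in the intersections of greedy and optimal sets, take its dual, and verify a feasible solution. Bansal et al. [2] fit a dual to a time-indexed relaxation for uniform costs.
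- **Histograms.** Feige et al. redistribute the greedy cost as prices on the elements. They draw a histogram of these prices, shrink it in both directions, and show that it fits, once aligned, under a histogram of the optimum. This is the standard short proof, and it has been extended to nonuniform costs and beyond [5, 10, 11].
- **Continuous time.** Al-Thani, Cui, and Nagarajan [1], refining Im, Nagarajan, and van der Zwaan [7], work in a more general stochastic setting. They bound the integral of a greedy score over each suffix of time from above and below, and then integrate over all suffixes.

## 2 Our Contribution

### 2.1 A Direct Count for Greedy

We prove the theorem by showing that

$$COST\;\le\;2\,OPT+\tfrac12\,COST .$$

The proof, in Section 4, is two short paragraphs, one for each term on the right. It counts the payments that define the objective and applies the greedy rule once. It needs no linear program, prices, geometric containment, or integration, and no earlier lemma.

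The threshold that separates early from late payments is not ours. It appears in the dual solutions of [9], and our count can be read as applying their multipliers directly to the payments. The closest other argument is that of [1]. Their Lemma 2.6, specialized to min-sum set cover, is a continuous-time form of our estimate for a single stage. What we contribute is the observation that, when the payments are split at this threshold, both parts can be summed at once and the surrounding apparatus is unnecessary.

### 2.2 Local Search and Extensions

The split also proves the local-search theorem of [9]. Only the estimate of the late payments changes, and a single inequality yields both the ratio and the rate of convergence.

Hellerstein, Lidbetter, and Witter [6] extended the linear program of [9] to monotone submodular utilities that are also *second-order supermodular*. They asked whether local search remains a $(4+\epsilon)$-approximation without that assumption. We show that it does, and we know of no earlier answer.

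For the $l_p$-norm of the costs paid by the sets, with uniform processing costs, [9] proves a ratio of $9^{1/p}$ for greedy and integer $p$. We obtain $4^{1/p}$ for all real $p\ge1$. We do not revisit the online algorithm of [9] or its numerical bounds for a small number of sets.

### 2.3 Organization

- Section 3 fixes notation, and Section 4 proves the main theorem.
- Section 5 treats local search.
- Section 6 treats submodular utilities and $l_p$-norms.

## 3 Preliminaries

An instance consists of a finite universe $U$ with weights $w_e\ge0$, and $k$ subsets of $U$. Each set $S$ has a processing cost $c(S)\ge0$. We write $|X|$ for the total weight of $X\subseteq U$. A *pipeline* is an ordering $S_1,\dots,S_k$ of the sets. For stage $j$, put

$$c_j=c(S_j),\qquad Q_j=c_1+\dots+c_j,\qquad U_j=U\setminus(S_1\cup\dots\cup S_{j-1}),\qquad G_j=S_j\cap U_j .$$

Thus $U_j$ reaches stage $j$, and $G_j$ is covered there. The objective is to minimize $COST=\sum_j c_j|U_j|$. In words, each $e\in U_j$ makes a *payment* of $w_ec_j$ at stage $j$.

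Let $T(e)$ be the total processing cost of the stages that $e$ reaches. It equals $Q_j$ if $e\in G_j$, and $Q_k$ if $e$ lies in no set. Hence

$$COST=\sum_e w_eT(e)\;\ge\;\sum_j Q_j|G_j|. \tag{1}$$

Fix an optimal pipeline $O_1,\dots,O_k$, and let $OPT$, $P_i$, and $T^*$ be its counterparts of $COST$, $Q_j$, and $T$. Note that $P_k=Q_k$. An element with $T^*(e)<Q_k$ therefore lies in a set $O_i$ with $P_i=T^*(e)$.

## 4 Greedy Algorithm

At stage $j$, greedy takes an unused set that covers the most weight of $U_j$ per unit of cost, breaking ties arbitrarily. Used sets are disjoint from $U_j$, so

$$c_j\,|S\cap U_j|\;\le\;c(S)\,|G_j|\qquad\text{for every set }S. \tag{2}$$

Call the payment of $e$ at stage $j$ *early* if $Q_j\le 2T^*(e)$, and *late* otherwise.

*Early payments, counted by element.* The stages at which $e$ pays early lie in a prefix of the pipeline of total processing cost at most $2T^*(e)$. So the early payments total at most $\sum_e 2w_eT^*(e)=2\,OPT$.

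*Late payments, counted by stage.* An element that pays late at stage $j$ has $T^*(e)<Q_j/2$, so it lies in some $O_i$ with $P_i<Q_j/2$. These sets have total processing cost at most $Q_j/2$. By (2), the late payments at stage $j$ total at most

$$\sum_{i:\,P_i<Q_j/2}c_j\,|O_i\cap U_j|\;\le\;\frac{Q_j}{2}\,|G_j| .$$

By (1), the sum of these bounds over $j$ is at most $COST/2$.

Thus $COST\le 2\,OPT+COST/2$, which proves the theorem.

**Theorem 1.** *For arbitrary nonnegative weights and processing costs, the greedy pipeline costs at most $4\,OPT$.*

### 4.1 Approximate Greedy Algorithm

Suppose each chosen set attains only a fraction $\sigma\in(0,1]$ of the best coverage per unit of cost. Then the right side of (2) gains a factor $1/\sigma$. Call a payment early if $Q_j\le 2T^*(e)/\sigma$. The early payments now total at most $2\,OPT/\sigma$. The late payments at stage $j$ come from optimal sets of total cost at most $\sigma Q_j/2$, so they still total at most $Q_j|G_j|/2$. This recovers the ratio $4/\sigma$ of [9].

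## 5 Local Search

A *move* takes one set to an earlier position. Consider any pipeline, and let $\delta$ be the largest decrease in cost that one move achieves, with $\delta=0$ if no move decreases it. The pipeline is *locally optimal* if $\delta=0$.

The count in Section 4 did not involve the algorithm until it applied (2). So every pipeline satisfies

$$COST\;\le\;2\,OPT+\sum_j\ \sum_{i:\,P_i<Q_j/2}c_j\,|O_i\cap U_j|. \tag{3}$$

We will sum the last term in the other order.

As in [9, 6], imagine inserting a copy of a set $S$ just before stage $z$. The new stage costs $c(S)|U_z|$, and each stage $j\ge z$ saves $c_j|S\cap U_j|$. Deleting the later of the two copies cannot raise the cost. It leaves either the original pipeline or a pipeline one move away from it. Therefore

$$\sum_{j\ge z}c_j\,|S\cap U_j|\;\le\;c(S)\,|U_z|+\delta. \tag{4}$$

Let $z(i)$ be the first stage with $Q_{z(i)}>2P_i$. We omit the indices $i$ that have no such stage, since they do not occur in (3). By (4), the double sum in (3) is

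$$\sum_i\ \sum_{j\ge z(i)}c_j\,|O_i\cap U_j|\;\le\;\sum_i c(O_i)\,|U_{z(i)}|+k\delta .$$

If $e\in U_{z(i)}$, then $T(e)\ge Q_{z(i)}>2P_i$. So for a fixed $e$, the sets $O_i$ with $e\in U_{z(i)}$ have total processing cost at most $T(e)/2$. The sum on the right is then at most $\sum_e w_eT(e)/2=COST/2$. Substituting in (3) gives

$$COST\;\le\;4\,OPT+2k\delta. \tag{5}$$

### 5.1 Convergence Analysis

By (5), a best move takes the excess $X=COST-4\,OPT$ to at most $(1-\frac1{2k})X$. From a pipeline of cost at most $M\cdot OPT$, the excess after $t$ best moves is therefore at most $\exp(-t/2k)\,M\cdot OPT$.

As observed in [6], sorting the sets by nondecreasing processing cost gives $M=k$. Indeed, if the optimum first covers $e$ with $S$, then $T^*(e)\ge c(S)$, while the sorted pipeline has $T(e)\le k\,c(S)$. An element in no set pays the same in both pipelines. We conclude:

**Theorem 2.** *Every locally optimal pipeline costs at most $4\,OPT$. Let $0<\epsilon\le1\le M$. Starting from a pipeline of cost at most $M\cdot OPT$ and always making a best move, local search reaches cost at most $(4+\epsilon)\,OPT$ within $\lceil 2k\ln(M/\epsilon)\rceil$ moves. The sorted pipeline allows $M=k$.*

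The theorem remains true if further moves are permitted, such as the moves to later positions in [6], because these can only increase $\delta$.

## 6 Extensions to Submodular Utilities and Higher $l_p$ Norms

Let $f$ be a nonnegative function on subcollections of the $k$ sets, and put $\Delta(S\mid A)=f(A)-f(A\cup\{S\})$. Assume that

$$\Delta(S\mid A)\;\ge\;\Delta(S\mid B)\;\ge\;0\qquad\text{for all }S\text{ and all }A\subseteq B. \tag{6}$$

Write $A_j=\{S_1,\dots,S_{j-1}\}$, and let a pipeline cost $\sum_j c_jf(A_j)$. Greedy now maximizes $\Delta(S\mid A_j)$ per unit of cost. For a monotone submodular utility $u$, the choice $f(A)=u(A_{k+1})-u(A)$ satisfies (6) and gives the *min-sum submodular cover* problem of [6, 10].

Real numbers $y\ge 0$, which we call *levels*, take the place of elements. Level $y$ pays $c_j$ at stage $j$ if $y<f(A_j)$. Let $T(y)$ be its total payment, so that $COST=\int_0^\infty T(y)\,dy$, and define $T^*(y)$ likewise. We rerun Sections 4 and 5 with integrals over levels in place of weighted sums over elements, and with the substitutions

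$$|U_j|\to f(A_j),\qquad |S\cap U_j|\to\Delta(S\mid A_j),\qquad |G_j|\to\Delta(S_j\mid A_j).$$

The steps that used the set structure are justified as follows.

1. *Inequality (1).* Since $f(A_j)$ is nonincreasing in $j$, a level $y<f(A_j)$ has $T(y)\ge Q_j$. Equality holds on the disjoint intervals $[f(A_{j+1}),f(A_j))$, whose lengths are $\Delta(S_j\mid A_j)$.

2. *Inequality (3).* The early payments are bounded as before. Fix $j$, and let $B=\{O_1,\dots,O_m\}$ consist of the sets with $P_i<Q_j/2$. Here $m<k$, because $P_k\ge Q_j$. A level $y<f(B)$ has $T^*(y)\ge P_{m+1}\ge Q_j/2$, so it does not pay late at stage $j$. The levels that do pay late there lie in $[f(B),f(A_j))$. By (6), their measure is at most
$$f(A_j)-f(A_j\cup B)\;\le\;\sum_{i\le m}\Delta(O_i\mid A_j).$$

3. *Inequalities (2) and (4).* The first is the greedy rule. For the second, a copy of $S$ inserted before stage $z$ costs $c(S)f(A_z)$ and saves $c_j\Delta(S\mid A_j)$ at each stage $j\ge z$. Deleting the later copy removes a nonnegative term and changes no other term.

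4. *The sorted start.* Levels $y\ge f(\emptyset)$ and $y<f(A_{k+1})$ pay the same in every pipeline. For any other level, let $B$ be the shortest prefix of the optimum with $f(B)\le y$. The sorted pipeline has applied all of $B$ after a processing cost of at most $k\max_{S\in B}c(S)\le k\,T^*(y)$. So $T(y)\le k\,T^*(y)$.

All other steps are unchanged, and we obtain:

**Theorem 3.** *Theorems 1 and 2 hold for the objective $\sum_j c_jf(A_j)$ whenever $f$ is nonnegative and satisfies (6). In particular, they hold for min-sum submodular cover with any monotone submodular utility.*

The greedy part of Theorem 3 is due to Streeter and Golovin [10]; see also Iwata, Tetali, and Tripathi [8]. The local-search part answers the question of [6].

Finally, fix a real $p\ge1$ and consider the objective $\big(\sum_j(c_j|U_j|)^p\big)^{1/p}$ of [9]. Its $p$-th power has the form above, with processing costs $c(S)^p$ and $f(A)=|U\setminus\bigcup A|^p$. Put $x=|U\setminus\bigcup A|$ and $g=|S\setminus\bigcup A|$, so that $\Delta(S\mid A)=x^p-(x-g)^p$. Enlarging $A$ replaces these by $x'\le x$ and $g'\le g$. By convexity and monotonicity of the $p$-th power,

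$$0\;\le\;(x')^p-(x'-g')^p\;\le\;x^p-(x-g')^p\;\le\;x^p-(x-g)^p,$$

which is (6). With equal positive costs, maximizing $\Delta(S\mid A)$ is the same as maximizing $g$, so greedy for $f$ is the ordinary greedy algorithm. Taking $p$-th roots in Theorem 3 gives:

**Theorem 4.** *Let $p\ge1$ be real. With equal positive processing costs, greedy is a $4^{1/p}$-approximation for the $l_p$-norm objective. With arbitrary nonnegative costs, every pipeline that is locally optimal for this objective is a $4^{1/p}$-approximation.*

The second statement is announced in [9] for integer $p$, with its proof deferred to a technical report.

## 7 Conclusions and Future Work

The factor 4 for pipelined set cover comes from two prefix sums: one along the algorithm's pipeline for the early payments, and one along the optimal pipeline for the late payments. Greedy and local search differ only in how the late payments are summed. We have not determined whether $4^{1/p}$ is tight for $p>1$. It would also be interesting to derive, by a similar count, the smaller ratios that [9] computes numerically for uniform costs and a fixed number of sets.

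## References

1. H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.
2. N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *Proc. of SODA*, 2021. arXiv:2007.09172.
3. A. Bar-Noy, M. Bellare, M. Halldórsson, H. Shachnai, and T. Tamir. On chromatic sums and distributed resource allocation. *Information and Computation*, 140(2):183–202, 1998.
4. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.
5. F. Happach, L. Hellerstein, and T. Lidbetter. A general framework for approximating min sum ordering problems. *INFORMS Journal on Computing*. arXiv:2004.05954.
6. L. Hellerstein, T. Lidbetter, and R. T. Witter. A local search algorithm for the min-sum submodular cover problem. In *Proc. of ISAAC*, 2022. arXiv:2209.03054.
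7. S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 2016. arXiv:1110.2207.
8. S. Iwata, P. Tetali, and P. Tripathi. Approximating minimum linear ordering problems. In *Proc. of APPROX-RANDOM*, 2012.
9. K. Munagala, S. Babu, R. Motwani, and J. Widom. The pipelined set cover problem. In *Proc. of ICDT*, pages 83–98, 2005.
10. M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *Proc. of NIPS*, pages 1577–1584, 2008.
11. M. Szyfelbein. Min-sum set cover on parallel machines. arXiv:2604.11388, 2026.
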